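\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbf{G}}

\title{A Source Coding Theorem for Structural Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Li and Pan \cite{li} defined the structural entropy $\HH(G)$ of a graph by coding a random walk along a cluster tree, and Pan, Zheng and Fan \cite{pan} turned it into a cost function for hierarchical clustering. In this paper, we show that it determines a limit of data compression. Let $G$ have $n$ vertices and $m$ edges, and let $h(G)$ be the entropy rate of its random walk. For every assortative hierarchical stochastic block model, whatever its tree and density, the Shannon entropy of the \emph{unlabeled} graph equals the expectation of $m(\HH(G)-h(G))$ up to $O(\log\log n)$ bits per vertex and edge. The order of this error is optimal. A single code attains this length. It does not know the model, but its encoder needs an optimal cluster tree. The converse holds graph by graph for a larger class of sources, with a further loss of at most $2n\log\Delta$ bits for maximum degree $\Delta$. We also prove that every weighted graph excluding a fixed minor satisfies $\HH\le h+\log\log n+O(1)$ and $\HH=O(1+h\log^* n)$. Weighted trees show that both $\log\log n$ and $\log^* n$ are necessary.
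\end{abstract}

\section{Introduction}

A hierarchical clustering summarizes a graph by a tree of nested clusters. To compare two such summaries, one needs a cost function and a reason to trust it. Dasgupta \cite{dasgupta} charged each edge the size of the smallest cluster containing it. Cohen-Addad et al. \cite{cohen} justified costs of this kind axiomatically and called them admissible. Pan, Zheng and Fan \cite{pan} started from the structural entropy $\HH(G)$ of Li and Pan \cite{li}. They showed that minimizing it amounts to charging each edge the logarithm of the volume of that cluster. This cost is not admissible, and its justification is meant to come from information theory.

However, Shannon's entropy owes its authority to a coding theorem: some code attains it and no code beats it. To our knowledge, no such theorem has been proved for structural entropy. It is the best average length within one family of codes for a random walk, and these codes are not required to be uniquely decodable. So it is not clear what its bits measure.

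Another quantity carries the same name and is a compression limit by definition. Choi and Szpankowski \cite{choi} call the Shannon entropy of the isomorphism class of a random graph its structural entropy, and they determined it for Erd\H{o}s--R\'enyi graphs well above the connectivity threshold. Later work treats preferential attachment \cite{luczak}, a small-world model \cite{konto} and a partitioned variant for block models \cite{han}, one model at a time. The universal codes of \cite{delgosha,bhatt} are for labeled graphs. Aldous and Ross \cite{aldous}, working with vertex names, proposed testing whether one algorithm attains the $n\log n$ term of the entropy over a wide range of sparse models. It is well known that a good hierarchy or ordering yields a short description \cite{blandford,chier1}. In the other direction, Chierichetti et al. \cite{chier2} proved that several specific models need $\Omega(\log n)$ bits per edge.

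In this paper, we prove that the two structural entropies measure the same thing on hierarchical random graphs. Let $h(G)$ be the entropy rate of the random walk on $G$. Let $\bG$ be drawn from any assortative hierarchical stochastic block model (HSBM) with $n$ vertices and $M$ expected edges, let $m$ be its number of edges, and let $[\bG]$ be its isomorphism class. Then
\begin{equation}\label{eq:main}
\Ent([\bG])=\E\big[m\,(\HH(\bG)-h(\bG))\big]\pm O\big((M+n)\log\log n\big).
\end{equation}
Nothing is assumed about the shape or height of the tree, or about the degrees. In words, the number of bits that the best cluster tree wastes per step of the walk is the number of bits needed per edge of the graph. The order of the error cannot be improved, and the main term can be of order $M\log n$.

Behind (\ref{eq:main}) is a statement about individual graphs, in the spirit of the bounds comparing Lempel--Ziv coding with all finite-state sources \cite{plotnik}. One code describes every graph in about $m(\HH-h)$ bits. No hierarchical source gives a graph much more probability than $2^{-m(\HH-h)}$, apart from a correction for hubs. The sources include lattice small worlds and, under a mild condition, degree-corrected HSBMs. The encoder has to find an optimal tree, so we do not claim that the code is efficient.

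The difficulty lies in sparse graphs. Forgetting the vertex names saves up to $\log n!$ bits, which is as large as the whole answer, and the true saving depends on the model. We show that the names are worth the price of a most likely spanning forest, up to our error terms. We then show that any cluster tree can be rebuilt so that a minimum spanning forest becomes almost free. The two savings match.

We also determine how well cluster trees perform the task for which they were defined, namely coding the walk itself, on graphs that exclude a fixed minor and have arbitrary weights. The worst-case waste is $(1+o(1))\log\log n$ bits per step, and the worst-case ratio $\HH/(1+h)$ is $\Theta(\log^* n)$.

Section \ref{sec:coding} states the coding theorem and gives the code, and Section \ref{sec:converse} proves the converse. Section \ref{sec:hsbm} derives (\ref{eq:main}). Section \ref{sec:minor} treats excluded minors, and Section \ref{sec:conclusions} lists open problems.

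\section{A coding theorem for structural information}\label{sec:coding}

In this section, we recall structural entropy, describe the sources against which it is measured, and state the main theorem.

\subsection{Notations}

Let $G=(V,E,w)$ be a loopless graph with positive edge weights, $n\ge4$ vertices and $m\ge1$ edges, and put $N=m+n$. We write $d_v$ for the weighted degree and $\vol(S)=\sum_{v\in S}d_v$. For other vertex weights we write $\omega(S)=\sum_{v\in S}\omega_v$. Logarithms written $\log$ are binary, and $x_+=\max\{x,0\}$. If a random graph has no edges, every quantity with a factor $m$ is read as $0$.

A cluster tree $T$ is a rooted tree with leaf set $V$. Each node is identified with the cluster of leaves below it. The smallest cluster containing $u$ and $v$ is $u\vee v$, and for an edge $e=uv$ we also denote it by $\alpha_e$. A spanning forest consists of one spanning tree in each component. The isomorphism class of $G$ is $[G]$, and $\Ent$ is Shannon entropy.

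\subsection{Structural entropy and entropy rate}

Let $g_\alpha$ be the weight of the edges leaving a cluster $\alpha$, and let $\alpha^-$ be its parent. Li and Pan \cite{li} define
\[
\HH^T(G)=\sum_{\alpha\ne V}\frac{g_\alpha}{\vol(V)}\log\frac{\vol(\alpha^-)}{\vol(\alpha)},\qquad \HH(G)=\min_T\HH^T(G).
\]
The proof of Theorem 2.1 in \cite{pan} rewrites $\HH^T$ as a sum over edges. We display that sum next to the entropy rate $h(G)$ of the stationary random walk:
\begin{equation}\label{eq:edges}
\begin{aligned}
\HH^T(G)&=\frac{2}{\vol(V)}\sum_{e=uv}w_e\log\frac{\vol(\alpha_e)}{\sqrt{d_ud_v}},\\
h(G)&=\frac{2}{\vol(V)}\sum_{e=uv}w_e\log\frac{\sqrt{d_ud_v}}{w_e}.
\end{aligned}
\end{equation}
We call $R(G)=\HH(G)-h(G)$ the \emph{redundancy} of $G$. The cost function of \cite{pan} is $\cost^T(G)=\sum_ew_e\log\vol(\alpha_e)$, and $\cost(G)$ denotes its minimum over $T$.

Until Section \ref{sec:minor}, all graphs are simple and unweighted. Then (\ref{eq:edges}) gives
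\begin{equation}\label{eq:R}
mR(G)=\cost(G)-\sum_{uv\in E}\log(d_ud_v),\qquad \HH+h=\frac{\cost(G)}m\in[1,\log 2m].
\end{equation}

The following lemma plays the role of Kraft's inequality.

\begin{lemma}\label{lem:kraft}
For positive vertex weights $\omega$, a cluster $\beta$ and a vertex $v\in\beta$,
\[
\sum_{u\in\beta\setminus\{v\}}\frac{\omega_u}{\omega(u\vee v)}\le\ln\frac{\omega(\beta)}{\omega_v}.
\]
\end{lemma}

\begin{proof}
Let $\{v\}=\beta_0\subset\dots\subset\beta_k=\beta$ be the path in the tree. The sum equals $\sum_i(1-\omega(\beta_{i-1})/\omega(\beta_i))$. Now use $1-x\le\ln(1/x)$.
\end{proof}

\subsection{Hierarchical sources}

An \emph{assortative HSBM} is given by a cluster tree and a function $f$ from its internal nodes to $[0,1]$ that does not increase toward the root. Each pair $uv$ is an edge independently with probability $p_{uv}=f(u\vee v)$. Models of this form appear in \cite{clauset,cohen,pan}. Our proofs use only one of their properties, which we now isolate.

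A symmetric function $q\ge0$ on pairs of vertices is a \emph{kernel of mass $\Lambda$} if there are a cluster tree and weights $\omega_v>0$, $\lambda_v\ge0$ with $\lambda(V)\le\Lambda$ such that
\begin{equation}\label{eq:kernel}
q_{uv}\le\frac{\lambda_u\,\omega_v}{\omega(u\vee v)}\qquad\text{for all ordered pairs }u\ne v.
\end{equation}
It is \emph{calibrated} if moreover $\omega=\lambda$ and $\sum_vq_{uv}\le\lambda_u$ for all $u$.

Let $K\ge2$. A distribution $P$ on the graphs with vertex set $V$ is a \emph{$K$-hierarchical source} if for every $m\ge1$ there is a random kernel $q$ of mass $K(m+n)$ such that
\[
P(G)\le\E_q\prod_{e\in E(G)}q_e\qquad\text{for all $G$ with $m$ edges.}
\]
The source is calibrated if these kernels are. The edges need not be independent, and any mixture of $K$-hierarchical sources is $K$-hierarchical.

\begin{proposition}\label{prop:examples}
Suppose that edges appear independently with probabilities $p_{uv}$, and let $M>0$ be their expected number.
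\begin{enumerate}
\item Every assortative HSBM is $4$-hierarchical. If its expected degrees are within a factor $b$ of each other, it is calibrated with $K=4b$.
\item A degree-corrected model $p_{uv}=\theta_u\theta_vf(u\vee v)$, with $\theta>0$ and $f$ nonincreasing toward the root, is $(2+b)$-hierarchical if $\sum_v\theta_v^2f(v^-)\le bM$.
\item On a $D$-dimensional discrete torus whose side is a power of two, let $p_{uv}$ be a nonincreasing function of the $\ell_\infty$ distance. This source is calibrated with $K=O_D(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $xe^{1-x}\le1$, a graph with $m$ edges has probability at most
\[
e^{m-M}\prod_ep_e\le\prod_e\frac mM\,p_e.
\]
Kernels can be rescaled, so it suffices to bound $\prod_ep_e$ using kernels of mass $KM$. Let $\ell_u=\sum_vp_{uv}$.

In case 1, monotonicity gives $\ell_u\ge(|u\vee v|-1)p_{uv}$, so
\begin{equation}\label{eq:hsbm}
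p_{uv}\le 2\ell_u/|u\vee v|.
\end{equation}
Thus $p$ is a kernel of mass $4M$, with $\omega\equiv1$ and $\lambda=2\ell$. For calibration take $\omega=\lambda\equiv2\max_u\ell_u$. In case 2, take $\omega=\theta$ and $\lambda_u=\ell_u+\theta_u^2f(u^-)$.

In case 3, all $\ell_u$ have the same value $\ell$, and a pair at distance $\delta$ has $p_{uv}\le\ell/\delta^D$. Take the tree of dyadic cubes under a uniform shift. Cubes of side $2^k$ separate the pair with probability at most $D\delta/2^k$, so $\E(\log|u\vee v|-D\log\delta)_+\le\log C$ for some $C=C(D)$. Put $q_{uv}=Cp_{uv}\min\{1,\delta^D/|u\vee v|\}$. This is a calibrated kernel with $\lambda\equiv C\ell$, and $\E\log q_e\ge\log p_e$. Jensen's inequality gives $\prod_ep_e\le\E\prod_eq_e$.
\end{proof}

\subsection{Operational explanation of structural entropy}

The \emph{hub term} of $G$ is
\[
\kappa(G)=\max_F\sum_{uv\in F}\log\max\{d_u,d_v\},
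\]
where $F$ ranges over the spanning forests. It is at most $n\log\Delta$, where $\Delta$ is the maximum degree, and also at most $2m\,h(G)$. So it is $O(N\log\log n)$ if $\Delta$ is polylogarithmic, if the average degree is at least $\log n$, or if $h(G)=O(\log\log n)$.

\begin{theorem}\label{thm:coding}
The following hold for simple graphs $G$, with absolute implied constants.
\begin{enumerate}
\item[(a)] There is one prefix code for isomorphism classes in which every $[G]$ has length at most
\[
mR(G)+2m\log\big(\HH(G)+h(G)\big)+O(N).
\]
\item[(b)] For every $K$-hierarchical source $P$ and every $G$,
\[
\log\frac1{P([G])}\ge mR(G)-2\kappa(G)-O\big(N\log(K\log n)\big).
\]
\item[(c)] If $P$ is calibrated and $G$ is connected, the last term in (b) can be replaced by $O\big(m\log(K(\HH(G)+h(G)))\big)$.
\end{enumerate}
\end{theorem}

For connected graphs of bounded degree and calibrated sources with bounded $K$, all the errors are $O(\log(2+\HH(G)))$ bits per edge, independently of $n$.

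\begin{proof}[Proof of (a)]
Take an optimal tree without unary nodes, and number the vertices in leaf order. A self-delimiting header of $O(N)$ bits gives the shape of the tree and, in unary, the degrees. From the header the decoder computes, for pairs of non-isolated vertices,
\[
\mu_{uv}=\frac{d_ud_v}{\vol(u\vee v)\log^2\vol(u\vee v)}.
\]
For fixed $u$ and $j\ge1$, the vertices $v$ with $2^j\le\vol(u\vee v)<2^{j+1}$ have total degree less than $2^{j+1}$. Hence $\sum_v\mu_{uv}\le d_u\sum_j2/j^2<4d_u$, and the sum of $\mu$ over unordered pairs is at most $4m$. Therefore the numbers $e^{-4m}\prod_{e\in E'}\mu_e$, taken over all edge sets $E'$, have sum at most $1$. By Kraft's inequality, $E$ can be appended in a prefix code of length $\sum_{e\in E}\log(1/\mu_e)+O(m)$. By (\ref{eq:R}) and concavity,
\[
\sum_{e\in E}\log\frac1{\mu_e}=mR(G)+2\sum_{e\in E}\log\log\vol(\alpha_e)\le mR(G)+2m\log(\HH+h).\qedhere
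\]
\end{proof}

Parts (b) and (c) are proved in the next section. The hub term in (b) cannot be dropped. Let $G$ be the clique on $s$ vertices with every edge subdivided once, so $m=s(s-1)$. For a branch vertex $u$, the $j$-th closest other branch vertex $v$ in any tree has $\vol(u\vee v)\ge j(s-1)$. One of the two edges between $u$ and $v$ pays at least $\log\vol(u\vee v)$, and the other pays at least $\log(s-1)$. By (\ref{eq:R}), $R(G)\ge\frac12\log s-O(1)$. On the other hand, the source $p_{uv}=d_ud_v/2m$ is $O(1)$-hierarchical by Proposition \ref{prop:examples}. Permuting the subdivision vertices gives $(m/2)!$ copies of $G$, each of probability at least $(4s)^{-m}$. So $P([G])\ge2^{-O(m)}$.

\section{Paying for vertex names with a spanning forest}\label{sec:converse}

For real edge values $x=(x_e)$, put
\[
\Phi_G(x)=\max_F\sum_{e\in E\setminus F}x_e,
\]
where $F$ ranges over the spanning forests. Thus $\Phi_G(x)$ is the total value outside a minimum spanning forest. The converse has three steps. We first turn a kernel into a cluster tree. We then rebuild the tree so that essentially only $\Phi_G$ is paid. Finally, we bound the sum over all namings of the vertices.

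\subsection{From a kernel to a cluster tree}

\begin{lemma}\label{lem:tree}
Let $q$ be a kernel of mass $KN$ that is positive on $E$. There is a cluster tree on which
\[
\sum_{e=uv\in E}\Big(\log\vol(\alpha_e)-\log\frac{d_ud_v}{q_e}\Big)_+=O\big(N\log(K\log n)\big).
\]
If $\omega$ is constant, the tree of $q$ has this property. If $q$ is calibrated, the tree of $q$ gives the bound $O(N\log K)$.
\end{lemma}

\begin{proof}
Let $T,\omega,\lambda$ be as in (\ref{eq:kernel}). For an edge $e=uv$, put
\[
\tau_e=\omega(u\vee v)\sqrt{\frac{d_ud_v}{\omega_u\omega_v}}\ \ge1,
\]
with $u\vee v$ taken in $T$. The geometric mean of the two inequalities (\ref{eq:kernel}) gives $d_ud_v/q_e\ge\tau_e\sqrt{d_ud_v/(\lambda_u\lambda_v)}$. By concavity, with the vertex sum running over non-isolated vertices,
\[
\sum_{e=uv}\Big(\log\tau_e-\log\frac{d_ud_v}{q_e}\Big)_+\le\frac12\sum_vd_v\log\Big(1+\frac{\lambda_v}{d_v}\Big)\le m\log\Big(1+\frac{KN}{2m}\Big),
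\]
which is $O(N\log K)$. It remains to find a tree $T'$ on which $\sum_e(\log(\vol(\alpha_e)/\tau_e))_+=O(m\log\log n)$.

Cut the real line into intervals of length $W=\log^2(2m)$ with a uniform shift. Group the vertices into classes according to the interval containing $\log\omega_v$. Let $T'$ have the classes below its root, with the restriction of $T$ inside each class. If $\omega$ is constant, $T'$ has the same clusters as $T$.

An edge with $|\log(\omega_u/\omega_v)|\ge2\log 2m$ has $\tau_e\ge2m$ and contributes nothing. Any other edge joins two classes with probability at most $2/\log2m$, and then contributes at most $\log2m$. Fix a shift for which the edges between classes contribute at most $2m$.

For a vertex $v$ in a class $C$, let $\psi(v)$ be the maximum of $\vol(\beta)/\omega(\beta)$ over the clusters of $T'$ with $v\in\beta\subseteq C$. Then $\psi(v)\le\sum_{u\in C}d_u/\omega(u\vee v)$, with $u\vee v$ now taken in $T'$. Since $\omega(C)\le n2^W\omega_u$ for $u\in C$, Lemma \ref{lem:kraft} gives
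\[
\sum_v\omega_v\psi(v)\le2m(1+\ln n+W).
\]
For non-isolated $v$, put $g(v)=\omega_v\psi(v)/d_v\ge1$. An edge $uv$ inside a class has $\vol(\alpha_e)/\tau_e\le\sqrt{g(u)g(v)}$ on $T'$. So these edges contribute at most
\[
\frac12\sum_vd_v\log g(v)\le m\log(1+\ln n+W)=O(m\log\log n).
\]

Now let $q$ be calibrated. Keep $T$, and let $\psi(v)=\max_{\beta\ni v}\vol(\beta)/\lambda(\beta)$. The maximal clusters with $\vol(\beta)>t\lambda(\beta)$ are disjoint, so $\lambda(\{\psi>t\})\le2m/t$. Hence
\[
\sum_v\lambda_v\sqrt{\psi(v)}\le\int_0^\infty\min\{KN,2m/t^2\}\,dt=2\sqrt{2mKN}.
\]
For $e=uv$, we have $q_e\vol(\alpha_e)/(d_ud_v)\le\prod_{z\in\{u,v\}}\lambda_z\sqrt{\psi(z)}/d_z$. The sum in the lemma is therefore at most
\[
\sum_vd_v\log\Big(1+\frac{\lambda_v\sqrt{\psi(v)}}{d_v}\Big)\le2m\log\Big(1+2\sqrt{\frac{KN}{2m}}\Big)=O(N\log K).\qedhere
\]
\end{proof}

\subsection{Rebuilding the tree along a forest}

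\begin{lemma}\label{lem:forest}
Let $T$ be any cluster tree, and let $x_e=\log\vol(\alpha_e)$ on $T$. Then
\[
\cost(G)\le\Phi_G(x)+\kappa(G)+3m\log\big(1+\HH(G)+h(G)\big)+O(m).
\]
\end{lemma}

\begin{proof}
Isolated vertices do not affect the cost, so we ignore them. Let $F$ be a minimum spanning forest for $x$. Give each edge $e=uv$ a budget $b_e$, equal to $x_e$ if $e\notin F$ and to $\log\max\{d_u,d_v\}$ if $e\in F$. The budgets sum to at most $\Phi_G(x)+\kappa(G)$. We build a new tree $T'$ from the top, starting with $V$. The values $x_e$ always refer to $T$.

To split a set $Q$ with at least two vertices, put $s=\vol(Q)$ and $k=s/\log^3(2s)$, so $k\le s/8$. Consider the graph on $Q$ formed by the edges inside $Q$ with $x_e\le\log k$, and call its components \emph{bags}. The maximal clusters of $T$ of volume at most $k$ are disjoint, so each bag is a single vertex or has volume at most $k$.

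Since $F$ is minimum, its edges with $x_e>\log k$ remain acyclic when all edges of $G$ with $x_e\le\log k$ are contracted. Hence those lying inside $Q$ form a forest on the bags. Choose a centroid of this forest, that is, a bag $B$ whose deletion leaves components of volume at most $s/2$. The children of $Q$ are $B$ and these components. Each child is a single vertex or has volume at most $s/2$.

Consider an edge $e$ separated by this split. It pays $\log s$ on $T'$. If $e\notin F$, then $b_e>\log k$, because $e$ is not inside a bag. If $e\in F$, then $e$ touches $B$. When $\vol(B)>k$, the bag $B$ is one vertex of degree more than $k$, and again $b_e>\log k$. When $\vol(B)\le k$, there are at most $k$ such edges. So all but at most $k$ of the separated edges satisfy
\[
\log s\le b_e+3\log(1+\log s).
\]
The exceptions pay at most $k\log s\le s/\log^2(2s)$ in total. Charge $d_v/\log^2(2s)$ to each $v\in Q$. The $j$-th smallest split set containing $v$ has volume at least $2^j$, so $v$ is charged less than $d_v$ altogether.

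Let $C=\cost^{T'}(G)/m$. Summing over all splits and using concavity, we obtain
\[
C-3\log(1+C)\le\frac1m\sum_eb_e+2.
\]
The function $z-3\log(1+z)$ is bounded on $[0,4]$ and increasing afterward. Since $\cost(G)/m\le C$, the same inequality holds for $\cost(G)/m=\HH+h$ with a larger constant.
\end{proof}

Define the error
\[
\eta=
\begin{cases}
m\log(K(\HH+h))&\text{if $q$ is calibrated and $G$ is connected},\\
N\log(K\log n)&\text{otherwise}.
\end{cases}
\]
By (\ref{eq:R}), $\eta=O(N\log(K\log n))$ in both cases. On the tree of Lemma \ref{lem:tree},
\[
\Phi_G(x)\le\Phi_G\big(\log(1/q)\big)+\sum_{uv\in E}\log(d_ud_v)+O(\eta).
\]
Combining this with Lemma \ref{lem:forest} and (\ref{eq:R}), we find that every kernel of mass $KN$ that is positive on $E$ satisfies
\begin{equation}\label{eq:key}
mR(G)\le\Phi_G\big(\log(1/q)\big)+\kappa(G)+O(\eta).
\end{equation}

\subsection{Summing over the names}

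We sum over the positions of the vertices along a spanning forest that may depend on those positions. This device is familiar from power counting for Feynman integrals \cite{hepp}.

\begin{lemma}\label{lem:sum}
Let $q$ be a kernel of mass $KN$. Choose any spanning forest $F(G')$ in each graph $G'$ on $V$ that is isomorphic to $G$. Then
\[
\sum_{G'\cong G}\ \prod_{e\in F(G')}q_e\le2^{\kappa(G)+O(\eta)}.
\]
\end{lemma}

\begin{proof}
Let $\rho_u=\sum_vq_{uv}$. We first show that $\rho(V)\le AKN$, where $A=1+\ln n$ in general and $A=1$ for calibrated kernels. The second case holds by definition. For the first, let $\beta$ be the largest cluster containing $u$ with $\omega(\beta)\le n\omega_u$. By Lemma \ref{lem:kraft}, the vertices of $\beta$ contribute at most $\lambda_u\ln n$ to $\rho_u$. A vertex $v\notin\beta$ contributes at most $\lambda_v\omega_u/\omega(u\vee v)\le\lambda_v/n$. Now sum over $u$.

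The sum in the lemma is at most
\[
\frac1{|\Aut(G)|}\sum_F\sum_\sigma\prod_{uv\in F}q_{\sigma(u)\sigma(v)},
\]
where $F$ ranges over the at most $2^m$ spanning forests of $G$ and $\sigma$ over the permutations of $V$. Fix $F$, root its $c$ trees, and let $k_v$ be the number of children of $v$. A nonzero product equals
\[
\prod_v\rho_{\sigma(v)}^{k_v}\ \cdot\prod_{u\text{ parent of }v}\frac{q_{\sigma(u)\sigma(v)}}{\rho_{\sigma(u)}}.
\]
By the inequality of arithmetic and geometric means, the first factor is at most
\[
\Big(\frac{AKN}{|F|}\Big)^{|F|}\prod_vk_v^{k_v}\le(AK)^ne^N2^{\kappa(G)}.
\]
Summing the second factor over all maps $\sigma:V\to V$, leaf by leaf, gives at most $n^c$. This proves the lemma for connected $G$.

In general, it remains to show that $n^c/|\Aut(G)|\le2^{O(N\log\log n)}$. The components with at least $\log n$ edges contribute at most $2^m$ to $n^c$. Suppose that the others comprise $c_t$ copies of each isomorphism type $t$, and that type $t$ has $m_t$ edges. Then $|\Aut(G)|\ge\prod_tc_t!$. There are at most $(j+1)^{2j}$ types with $j$ edges. So $z=1/(2(1+\log n)^2)$ satisfies $\sum_tz^{m_t}\le2$, and
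\[
\prod_t\frac{n^{c_t}}{c_t!}\le z^{-m}\prod_t\frac{(nz^{m_t})^{c_t}}{c_t!}\le z^{-m}e^{2n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coding}(b) and (c)]
Fix a kernel $q$ of mass $KN$. In each copy $G'$ of $G$ on whose edges $q$ is positive, let $F(G')$ attain $\Phi_{G'}(\log(1/q))$. The quantities $R$, $\kappa$ and $\eta$ are the same for all copies. By (\ref{eq:key}),
\[
\prod_{e\in E(G')}q_e\le2^{-mR(G)+\kappa(G)+O(\eta)}\prod_{e\in F(G')}q_e.
\]
The other copies contribute zero. Sum over $G'$ using Lemma \ref{lem:sum}, and average over $q$.
\end{proof}

\section{The entropy of an HSBM}\label{sec:hsbm}

For an assortative HSBM, the hub term is always absorbed by the error. We also obtain a formula for the entropy that involves no optimization over cluster trees.

\begin{theorem}\label{thm:hsbm}
Let $\bG$ be drawn from an assortative HSBM with edge probabilities $p$ and $M$ expected edges. The three quantities
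\[
\Ent([\bG]),\qquad\E\big[m(\HH(\bG)-h(\bG))\big],\qquad\E\,\Phi_{\bG}\big(\log(1/p)\big)
\]
differ by $O((M+n)\log\log n)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Write $\epsilon=(M+n)\log\log n$. We first show that $\E\kappa(\bG)=O(\epsilon)$. Let $\ell_v$ be the expected degree of $v$, and put $\bar\ell_v=1+\ell_v$. For an edge with child $u$ and parent $v$ in a rooted forest,
\[
\log\max\{d_u,d_v\}\le\log\bar\ell_u+\frac{d_u}{\bar\ell_u}+\frac{d_v}{\bar\ell_v}+\Big|\log\frac{\ell_v}{\ell_u}\Big|.
\]
Each vertex is a child at most once, so the first terms sum to $O(M)$. We sum the other terms over all edges. The middle two give $\sum_v\E d_v^2/\bar\ell_v\le2M$ in expectation. For the last, (\ref{eq:hsbm}) and Lemma \ref{lem:kraft} give, for each $v$ and each integer $j\ge0$,
\[
\sum_{u:\ \ell_u\le2^{-j}\ell_v}p_{uv}\le\ell_v\min\{1,2^{1-j}\ln n\}.
\]
Summing over $j$ and $v$ bounds the expected total of the last terms by $O(M\log\log n)$.

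The function $p$ is a kernel of mass $4M$. For each outcome we use it with $K=\max\{2,4M/N\}$, for which $N\log K\le N+4M$. So $\E\eta=O(\epsilon)$. Theorem \ref{thm:coding}(a) and (\ref{eq:key}) now give
\[
\Ent([\bG])\le\E[mR(\bG)]+O(\epsilon)\le\E\,\Phi_{\bG}\big(\log(1/p)\big)+O(\epsilon).
\]
Conversely, let $F(\bG)$ attain $\Phi_{\bG}(\log(1/p))$. On each isomorphism class, normalize the products in Lemma \ref{lem:sum} to a probability distribution. Gibbs' inequality yields
\[
\Ent(\bG\mid[\bG])\le\E\sum_{e\in F(\bG)}\log\frac1{p_e}+O(\epsilon).
\]
Subtracting this from $\Ent(\bG)\ge\E\sum_{e\in E(\bG)}\log(1/p_e)$, we get $\Ent([\bG])\ge\E\,\Phi_{\bG}(\log(1/p))-O(\epsilon)$.
\end{proof}

The first two quantities still agree when the tree and the probabilities are themselves random. This follows from Theorem \ref{thm:coding}, since a mixture of assortative HSBMs is $4$-hierarchical and the bound on $\E\kappa$ is linear in $M$.

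The order of the error is optimal. Take the complete binary tree with $n=2^L$ leaves and $p_{uv}=\min\{1,L/|u\vee v|\}$. By the Chernoff bound, all degrees are $\Theta(L^2)$ except with probability $n^{-\omega(1)}$. On this event, every edge satisfies
\[
\log\frac{\vol(\alpha_e)}{d_ud_v}\le\log\frac1{p_e}-\log L+O(1)
\]
on the planted tree. Also $\Ent([\bG])\ge\Ent(\bG)-\log n!$ and $\log n!=o(M)$. Hence
\[
\Ent([\bG])\ge\E[mR(\bG)]+M(\log\log n-O(1)).
\]

The third quantity in Theorem \ref{thm:hsbm} is often easy to evaluate. On the same tree, take $p_{uv}=2c/(L|u\vee v|)$ for a constant $c>1$. This is an independent-edge version of Kleinberg's hierarchical model \cite{kleinberg} with mean degree $c$. For $t\in[0,1]$, the edges with $|\alpha_e|\le n^t$ form a graph whose local limit is the Poisson Galton--Watson tree of mean $ct$, because all edge probabilities tend to zero. The number of edges per vertex outside a spanning forest is determined by the local limit. Let $\beta(a)$ be its limiting value for $G(n,a/n)$. Since $\log(1/p_e)=\log|\alpha_e|+O(\log L)$, Kruskal's algorithm gives
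\[
\frac{\Ent([\bG])}{n\log n}\longrightarrow\int_0^1\big(\beta(c)-\beta(ct)\big)\,dt.
\]
The labeled entropy here is $(c/4+o(1))n\log n$, so subtracting $\log n!$ gives no information when $c<4$.

Although the cost of \cite{pan} is not admissible, it nearly favors the ground truth once the graph is moderately dense.

\begin{corollary}
The planted tree $T$ of every assortative HSBM satisfies
\[
\E\big[m(\HH^T(\bG)-\HH(\bG))\big]\le n\log n+O((M+n)\log\log n).
\]
In particular, if $M\ge n\log n$, it is optimal up to $O(\log\log n)$ bits per edge on average.
\end{corollary}

\begin{proof}
The kernel $p$ has constant $\omega$, so Lemma \ref{lem:tree} applies to $T$ itself. It gives
\[
\E[m(\HH^T-h)]\le\Ent(\bG)+O(\epsilon)\le\Ent([\bG])+\log n!+O(\epsilon).
\]
Now apply Theorem \ref{thm:hsbm}.
\end{proof}

\section{Weighted graphs with an excluded minor}\label{sec:minor}

A Huffman tree codes a memoryless source within one bit of its entropy. For a random walk, the corresponding loss is the redundancy $R(G)$. Theorem \ref{thm:coding} suggests that it should be small for graphs with short descriptions, such as planar graphs. The next theorem confirms this for arbitrary weights, and so for every reversible walk on such a graph.

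\begin{theorem}\label{thm:upper}
Every weighted graph $G$ on $n$ vertices with no $K_r$ minor satisfies
\[
h(G)-O_r(1)\le\HH(G)\le h(G)+\log\log n+O(r^2)
\]
and $\HH(G)=O(r^2+h(G)\log^*n)$.
\end{theorem}

One might expect a constant loss, as for Huffman trees. This fails even when $G$ is itself a tree.

\begin{theorem}\label{thm:lower}
There are arbitrarily large weighted trees with
\[
\HH(G)\ge h(G)+\log\log n-O(\log\log\log n).
\]
There are arbitrarily large weighted trees with $h(G)\le\log3$ and $\HH(G)=\Omega(\log^*n)$.
\end{theorem}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}. The obstacle appears when many degree scales carry equal volume. A cluster that spans $s$ scales is then about $s$ times heavier than its top vertex. To stop this growth, some edges must be merged late. Late merging creates clusters that span exponentially more scales, and the problem recurs. Each recurrence has a price, and there are about $\log^*n$ of them.

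\section{Conclusions and future discussions}\label{sec:conclusions}

We have shown that structural entropy, less the entropy rate, is the compression limit per edge for unlabeled graphs from assortative HSBMs, up to $O(\log\log n)$ bits per vertex and edge. To this accuracy, minimizing the cost of Pan, Zheng and Fan minimizes description length for all these models at once, without fitting any edge probabilities. We have also found the worst-case redundancy of cluster trees, to leading order, on weighted graphs that exclude a fixed minor.

Three questions remain. The first is for which hierarchical sources the length in Theorem \ref{thm:coding}(a) can be reached in polynomial time. The second is whether a modified cost can account for hubs and for the $\log\log n$ term. Applied to trees of bounded height, such a cost could select the number of levels, in the way description length is used in \cite{peixoto}. The third is whether Theorem \ref{thm:upper} extends to every subgraph-closed class with separators of size $O(n^{1-\delta})$.

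\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We need a separator theorem with vertex costs. The planar case is due to Djidjev \cite{djidjev}. The proof below is that of Alon, Seymour and Thomas \cite{ast}, with costs used as lengths.

\begin{lemma}\label{lem:sep}
Let $G[Q]$ have no $K_r$ minor, let $c_v>0$ for $v\in Q$, and put $\sigma=(\sum_vc_v^2)^{1/2}$. There is $S\subseteq Q$ with $c(S)\le r^2\sigma$ such that every component of $G[Q\setminus S]$ has volume at most $\vol(Q)/2$.
\end{lemma}

\begin{proof}
Work in $G[Q]$. Call a set heavy if its volume exceeds $\vol(Q)/2$, and let $\partial U$ be the set of outside neighbors of $U$. We maintain a heavy connected set $U$ and disjoint, connected, pairwise adjacent sets $B_1,\dots,B_j$ outside $U$. These cover $\partial U$ and satisfy $c(\partial U\cap B_i)\le r\sigma$. Initially $U$ is the heavy component and $j=0$. If there is no heavy component, take $S=\emptyset$.

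At each step, discard the sets $B_i$ that are not adjacent to $U$. Then $j\le r-2$, since there is no $K_r$ minor. Let $A_i$ be the set of vertices of $U$ with a neighbor in $B_i$.

\textbf{Case 1:} some nonempty connected $B\subseteq U$ with $c(B)\le r\sigma$ meets every $A_i$. This includes the case $j=0$. If $U\setminus B$ has no heavy component, take $S=\partial U\cup B$. Otherwise add $B$ to the family and replace $U$ by that component.

\textbf{Case 2:} there is no such $B$. Let $f_i(v)$ be the least cost of a walk in $U$ that visits $A_1,\dots,A_i$ in order and ends at $v$. Costs are counted with multiplicity, and one position of the walk may serve several consecutive sets. Then $f_j>r\sigma$ everywhere. For $t$ uniform in $[0,r\sigma]$, put
\[
Z=\{v\in U:\ f_i(v)-c_v\le t<f_i(v)\text{ for some }i\}.
\]
Then $\E c(Z)\le j\sigma^2/(r\sigma)\le\sigma$. Fix $t$ with $c(Z)\le\sigma$.

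No component $U'$ of $U\setminus Z$ meets every $A_i$. Indeed, a vertex $v\in A_1\cap U'$ has $f_1(v)=c_v$, and hence $f_1(v)\le t$. The property $f_i\le t$ spreads along the edges of $U'$, by the definition of $Z$. It passes from $i$ to $i+1$ at any vertex of $A_{i+1}\cap U'$. So we would obtain $f_j\le t$, a contradiction.

If $U\setminus Z$ has no heavy component, take $S=\partial U\cup Z$. Otherwise its heavy component $U'$ misses some $A_i$. Replace $B_i$ by the component $B'$ of $(B_i\cup U)\setminus U'$ that contains $B_i$. Replace $U$ by the component $U''$ of $U\setminus B'$ that contains $U'$. A vertex of $U''$ adjacent to $B'$ must lie in $U'$, and so its neighbors in $B'$ lie in $Z$. Thus the invariant is preserved. Also $U''\ne U$, because $A_i\subseteq B'$.

In both cases $U$ shrinks, so the process ends with $c(S)\le(r-1)r\sigma$.
\end{proof}

Discard isolated vertices, and scale the weights so that $\vol(V)=1$. Define the \emph{delay} of an edge $e=uv$, and the average delay, by
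\[
\delta_e=\log\frac{\vol(\alpha_e)}{\max\{d_u,d_v\}}\ge0,\qquad X^T=2\sum_ew_e\delta_e.
\]
By (\ref{eq:edges}), $\HH^T-h=X^T-2\sum_ew_e\log(\min\{d_u,d_v\}/w_e)$. The subtracted term is nonnegative. If $G$ has an orientation with out-degrees at most $a$, then $\sum_e\min\{d_u,d_v\}\le a$, and concavity gives
\begin{equation}\label{eq:delay}
X^T-\log(2a)\le\HH^T(G)-h(G)\le X^T.
\end{equation}
Graphs with no $K_r$ minor have average degree $O_r(1)$ \cite{mader}, and so do their subgraphs. Hence we can take $a=O_r(1)$. This proves the lower bound in the theorem. It remains to construct trees with small $X^T$.

Both constructions begin by making every vertex with $d_v<n^{-2}$ a child of the root. The edges at these vertices contribute at most $2\sum_{d_v<n^{-2}}d_v\log(1/d_v)=O(1)$. The other vertices form one part, and each of them has $a_v:=\log(1/d_v)\le2\log n$. We refine this part in rounds $j=0,\dots,J-1$, where $J=\lceil2\log n\rceil$. At the start of round $j$, every part is a single vertex or has volume at most $2^{-j}$. So only single vertices remain at the end. Call $a_v-j$ the \emph{depth} of $v$ in round $j$. An edge separated in round $j$ has delay at most the depth of either endpoint.

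\medskip
\noindent\textbf{The additive bound.}
Put $b=\log J$. In round $j$, split off from each part, as single vertices, all vertices of depth at most $b$. If the remainder $Q$ has volume more than $2^{-j-1}$, apply Lemma \ref{lem:sep} with $c_v=d_v(a_v-j-b)$. Split $Q$ into the single vertices of $S$ and the components of $Q\setminus S$. The edges separated at $v\in S$ have delay at most $b+c_v/d_v$. Hence
\[
X^T\le b+O(1)+2r^2\sum_{j,Q}\Big(\sum_{v\in Q}c_v^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, the last sum is at most
\[
\Big(\sum_{j,Q}2^{-j}\Big)^{1/2}\Big(\sum_{j,Q}\sum_{v\in Q}2^jc_v^2\Big)^{1/2}.
\]
At most $2^{j+1}$ sets $Q$ are split in round $j$, so the first factor is at most $\sqrt{2J}$. With $y=a_v-j-b>0$, we have $2^jc_v^2=d_vy^22^{-y}/J$. For fixed $v$ these terms sum to $O(d_v/J)$, so the second factor is $O(J^{-1/2})$. Thus $X^T\le\log\log n+O(r^2)$.

\medskip
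\noindent\textbf{The multiplicative bound.}
Put $s_0=64$ and $s_{i+1}=2^{s_i/8}$. Let $k\ge1$ be the first index with $s_k\ge2\log n$, so $k=O(\log^*n)$. For each $i<k$, choose a uniformly shifted grid $\Gamma_i\subset\mathbb R$ of spacing $s_i$, and keep it for all rounds. In round $j$, let $g_i$ be the point of $\Gamma_i$ in $(j+s_i,j+2s_i]$, and put $g_k=\infty$. These points increase with $i$. Refine each part in three steps.

First, split off the vertices with $a_v<g_0$. The edges separated in this way have delay at most $2s_0$.

Second, divide the remainder according to the interval $[g_i,g_{i+1})$ that contains $a_v$. An edge separated because $a_u<g_i\le a_v$ has delay at most $2s_i$. This can happen in some round only if $\Gamma_i$ meets $(a_u,a_v]$, which has probability at most $(a_v-a_u)/s_i$. By (\ref{eq:edges}) and $w_e\le\min\{d_u,d_v\}$, we have $\sum_ew_e|a_u-a_v|\le h$. So these edges contribute at most $4kh$ to $X^T$ in expectation.

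Third, let $Q$ be a resulting piece in interval $i$ with volume more than $2^{-j-1}$. Split it by Lemma \ref{lem:sep} with $c_v=d_v$. The depths in $Q$ lie in $[s_i,2s_{i+1}]$, so
\[
\vol(S)\le r^2\big(2^{-j-s_i}\vol(Q)\big)^{1/2}\le\sqrt2\,r^22^{-s_i/2}\vol(Q).
\]
The separated edges have delay at most $2s_{i+1}$. A vertex lies in interval $i$ for $O(s_{i+1})$ rounds. So all these splits contribute
\[
O(r^2)\sum_is_{i+1}^22^{-s_i/2}=O(r^2)\sum_i2^{-s_i/4}=O(r^2).
\]
Some choice of the grids therefore gives $X^T=O(r^2+h\log^*n)$. Both upper bounds now follow from (\ref{eq:delay}). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $G$ be the complete $B$-ary tree of height $L$, with its leaves at height $0$. Give each edge between heights $i-1$ and $i$ the weight $B^{i-1}$. A vertex at height $i$ has degree between $B^i$ and $2B^i$, and all $L$ levels of edges have the same total weight.

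Fix any cluster tree $T$. Let $v_L,\dots,v_0$ be the path from the root of $G$ to a uniform leaf, and put
\[
y_i=\log\frac{\vol(v_i\vee v_{i-1})}{B^i}\ge0.
\]
Let $y=y_I$, where $I$ is uniform in $\{1,\dots,L\}$. Then $X^T\ge\E y-1$. By (\ref{eq:delay}) with $a=1$, we get $\HH^T-h\ge\E y-2$.

\begin{lemma}\label{lem:tail}
For every $t>0$ and every integer $k$ with $2^t\le k\le L$,
\[
\E\Big[\mathbf 1_{y>t}\min\Big\{k,\ 1+\frac y{\log B}\Big\}\Big]\ge\Big(1-\frac{2^t}k\Big)\Big(1-\frac kL\Big).
\]
\end{lemma}

\begin{proof}
Fix $i\ge k$, and consider the event that $y_{i-j}\le t+j\log B$ for all $0\le j<k$. On this event, each of the $k$ path edges below $v_i$ lies in a cluster of volume at most $2^tB^i$. Hence $v_{i-1},\dots,v_{i-k}$ all lie in the largest cluster $\alpha$ of volume at most $2^tB^i$ that contains $v_i$. This cluster depends only on $v_i$.

Given $v_i$, a descendant $u$ at height $i-j$ is on the path with probability $B^{-j}\le d_u/B^i$. So the expected number of path vertices below $v_i$ that lie in $\alpha$ is at most $2^t$. By Markov's inequality, the event has probability at most $2^t/k$. Therefore
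\[
\sum_{j<k}\Pr\big(y_{i-j}>t+j\log B\big)\ge1-2^t/k.
\]
Sum over $i=k,\dots,L$ and divide by $L$. The left side is then at most the expected number of $j<k$ with $y>t+j\log B$, which is at most the expectation in the lemma.
\end{proof}

For the first statement, take $B=2^{\lceil\log^2L\rceil}$, $k=\lceil L/\log L\rceil$ and $t=\log L-2\log\log L$. For $y>t$, we have $1+y/\log B\le y(1/t+1/\log B)$. So Lemma \ref{lem:tail} gives
\[
\E y\ge\Big(1-O\Big(\frac1{\log L}\Big)\Big)\frac t{1+t/\log B}\ge t-O(1).
\]
The statement follows, since $\log\log n=\log L+2\log\log L+O(1)$.

For the second statement, take $B=2$. Every vertex has at most three neighbors, so $h\le\log3$. Put $\mu=1+\E y$. We may assume that $\mu\le\log^*L$, since otherwise we are done. Define
\[
t_0=\lceil\mu\rceil,\qquad k_i=2^{t_i+2},\qquad t_{i+1}=4k_it_0.
\]
As long as $k_i\le L/3$, Lemma \ref{lem:tail} with $(t_i,k_i)$ gives the lower bound $1/2$. The values $y>t_{i+1}$ contribute at most $k_i\mu/t_{i+1}\le1/4$ to that expectation. Hence
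\[
\E\big[(1+y)\mathbf 1_{t_i<y\le t_{i+1}}\big]\ge1/4.
\]
Since $t_{i+1}\le2^{2t_i+4}$ and $t_0\le\log^*L$, this holds for $\Omega(\log^*L)$ values of $i$. The intervals $(t_i,t_{i+1}]$ are disjoint, so $\mu=\Omega(\log^*L)=\Omega(\log^*n)$. As $T$ was arbitrary, $\HH(G)=\Omega(\log^*n)$. \qed

\end{document}
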